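\documentclass[11pt]{amsart}
\usepackage{geometry,natbib,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newenvironment{assumption}[1]
  {\par\medskip\noindent\textbf{Assumption #1.}\ \itshape}{\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\p}{\mathbf{p}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\bz}{\boldsymbol{\zeta}}
\newcommand{\be}{\boldsymbol{\eta}}
\newcommand{\Om}{\boldsymbol{\Omega}}
\newcommand{\Lam}{\boldsymbol{\Lambda}}

\title[Coercivity and Stationary Prices Under Mixed-Logit Demand]
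{Markup Equations Under Mixed-Logit Demand and a Growth Bound:
A Short Proof of Coercivity and of the Existence of Stationary Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Morrow and Skerlos write the first-order conditions for multi-product Bertrand
competition under Mixed Logit demand as two markup equations. They assume regular
utilities, an outside good, unbounded reservation prices, and either of two
growth hypotheses. They conclude that both equations have norm-coercive residuals
and a solution. We derive these conclusions from a single inequality, which each
hypothesis implies. When unit costs are positive, the inequality yields an
invariant cube and Brouwer's theorem yields the solution. Neither the
Poincar\'e-Hopf Theorem nor an estimate of the BLP markup is needed. When some
costs are zero, existence still holds under the first hypothesis. Under the
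second it holds if consumer surplus at a zero price is finite, and it can fail
otherwise. As in the original work, the solutions are stationary prices and are
not claimed to be equilibria.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Empirical models of differentiated product markets commonly pair Bertrand
competition among multi-product firms with Mixed Logit demand \citep{BLP}. To
predict the effect of a merger, a new product or a regulation, the analyst must
solve the firms' first-order conditions in a market that has never been observed.
Two questions precede that computation. Do the conditions have a solution? And
can a solver mistake very high prices, at which profit derivatives are typically
small, for a solution?

\citet{MS11} replace the first-order conditions with two equivalent fixed-point
equations, the BLP-markup equation $\p=\cc+\be(\p)$ and the $\bz$-markup equation
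$\p=\cc+\bz(\p)$. Iteration on the second has since entered standard software
\citep{CG}. The supporting theory is in \citet{MS}, cited below as MS. No
statement in MS is labelled a theorem. We take its main theorem to be its answer
to the two questions above, which runs as follows. Suppose that utilities are
regular, that there is an outside good, that reservation prices are unbounded,
and that one of two growth hypotheses holds (Assumptions A and B below). Then the
residuals of both markup equations are norm-coercive (MS Lemmas 3.3 and 3.6), and
the equations have a solution (MS Corollaries 2.16 and 2.19). Under Assumption A
the $\bz$ iterates are also bounded (MS Corollary 3.8).

MS treat the two hypotheses separately. They handle the first by estimating
$\be$, which involves a matrix inverse. They handle the second by asymptotics in
each coordinate and the Poincar\'e-Hopf Theorem. This article replaces both
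arguments with one inequality in the maximum norm,
\[
  \norm{\bz(\p)}\le\rho\norm{\p-\cc}+C,\qquad \rho<1 .
\]
At large prices the inequality gives coercivity at once. When costs are positive
it also holds for all $\p\ge\cc$, so $\cc+\bz$ maps every large cube with lower
corner $\cc$ into itself. Existence and boundedness of the iterates follow
(Theorem~\ref{THM:Main}).

MS also allow zero unit costs, although their markup functions are defined only
at positive prices. Theorem~\ref{THM:Zero} shows that their first existence
result is nevertheless true for all non-negative costs. Their second needs a
restriction: as literally stated it is false when costs vanish
(Example~\ref{EX:Zero}). We prove it for positive costs, and for zero costs when
consumer surplus at a zero price is finite. Section~\ref{SEC:Finite} gives a
short proof of one further result of MS, a local statement about products priced
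out of a finite-sample model.

Several ingredients are borrowed. Under Assumption A, the inequality above
appears in the proof of MS Lemma 2.13, where it is not used for existence. The
comparison of the two residuals is from MS Lemma 3.2(i). \citet{MSLogit} apply
Brouwer's theorem to markup equations for simple Logit. The step from a growth
rate below one to an invariant set is classical in the theory of quasi-bounded
maps; see \citet{GD}. Our contribution is the observation that this step alone
carries the whole theorem under both hypotheses, together with the treatment of
zero costs.

Other existence results establish actual equilibria, in narrower models.
\citet{CN} and \citet{AAF} consider single-product firms, the latter with
finitely many consumer segments and a bound on market shares. \citet{KS} and
\citet{NS} allow multi-product firms, but use simple Logit or related aggregative
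demand. We know of no proof of the MS theorem at its level of generality other
than the original, with which Section~\ref{SEC:Other} compares ours.

This article can be read without MS, and relies on none of its lemmas. Apart from
elementary calculus and integration theory, we use only Brouwer's theorem: a
continuous map of a nonempty compact convex subset of $\R^J$ into itself has a
fixed point.

\section{A Technical Framework}

This section sets out the model of MS and derives the markup equations.
Table~\ref{TAB:Assumptions} lists the assumptions. MS Assumption 2.2, on bounded
profits, is not needed.

\begin{table}[ht]
\caption{Assumptions used in this article.}
\label{TAB:Assumptions}
\begin{tabular}{cll}
Assumption & Purpose & Counterpart in MS\\ \hline
U & Form of the utility functions & Assumption 2.1\\
L & Differentiation under the integral & Assumption 2.3\\
N & Markups defined at all positive prices & $\varsigma_*=\infty$; Lemma 2.5\\
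A & First growth hypothesis & Assumption 2.4\\
B & Second growth hypothesis & Assumptions 2.5 and 3.2\\
G & Common consequence of A and B & none\\
S & Finite surplus (zero costs only) & none\\ \hline
\end{tabular}
\end{table}

\subsection{Mathematical Notation}
Inequalities between vectors or matrices hold entrywise. We write $\norm{\cdot}$
for the maximum norm and for the induced matrix norm, which is the largest
absolute row sum. The box with corners $\mathbf{x}\le\mathbf{y}$ is
$[\mathbf{x},\mathbf{y}]$, and $\one$ is the vector of ones. The symbol $D$
denotes a derivative in price, and $D_k$ the partial derivative in $p_k$.

\subsection{Consumers, Products, and Profits}
There are $J$ products, with prices $\p$ and unit costs $\cc\ge\zero$. Firm $f$
owns the products in $\mathcal{J}_f$. These sets partition $\{1,\dots,J\}$, and
$f(k)$ is the owner of product $k$. Consumer types $\theta$ have a probability
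distribution $\mu$, and all functions of $\theta$ are measurable. Type $\theta$
has utility $u_j(\theta,p_j)\in[-\infty,\infty)$ for product $j$ and
$\vartheta(\theta)\in\R$ for the outside good.

\begin{assumption}{U}
Almost every $\theta$ has a reservation price $\varsigma(\theta)\in(0,\infty]$
with the following properties. Each $u_j(\theta,\cdot)$ is finite, continuously
differentiable and strictly decreasing on $(0,\varsigma(\theta))$. It tends to
$-\infty$ as $p\uparrow\varsigma(\theta)$, and equals $-\infty$ for
$p\ge\varsigma(\theta)$.
\end{assumption}

Put $\varsigma_*=\operatorname{ess\,sup}\varsigma$ and
$y_j(\theta,p_j)=e^{u_j(\theta,p_j)-\vartheta(\theta)}$. The Logit choice
probabilities, the Mixed Logit choice probabilities and the profits are
\[
  P_j^L=\frac{y_j}{1+\sum_i y_i},\qquad
  P_j(\p)=\int P_j^L\,d\mu,\qquad
  \hat\pi_f(\p)=\sum_{j\in\mathcal{J}_f}P_j(\p)(p_j-c_j).
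\]
Let $\F_\pi(\p)$ have components $(D_k\hat\pi_{f(k)})(\p)$. Prices are
\emph{simultaneously stationary} if $\F_\pi(\p)=\zero$.

\subsection{Choice Probability Derivatives}
Define $\psi_k(\theta,p)=-Dy_k/(1+y_k)$ for $p<\varsigma(\theta)$, and
$\psi_k(\theta,p)=0$ otherwise.

\begin{assumption}{L}
For each $k$ and almost every $\theta$, $\psi_k(\theta,\cdot)$ is continuous on
$(0,\varsigma_*)$. Each point of $(0,\varsigma_*)$ has a neighborhood on which
$\psi_k$ is bounded by a $\mu$-integrable function of $\theta$ alone.
\end{assumption}

Set
\[
  a_k(\theta,\p)=\psi_k\,\frac{1+y_k}{1+\sum_i y_i},
  \qquad
  \lambda_k(\p)=-\int a_k\,d\mu .
\]
Thus $0\le a_k\le\psi_k$, and $a_k=\abs{Du_k}P_k^L$ below the reservation price.

\begin{lemma}\label{LEM:Deriv}
Under Assumptions U and L, the functions $P_j$, $\lambda_k$ and
$\int a_kP_j^L\,d\mu$ are continuous on $(0,\varsigma_*)^J$, and
\[
  D_kP_j=\delta_{jk}\lambda_k+\int a_kP_j^L\,d\mu .
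\]
\end{lemma}

\begin{proof}
For almost every $\theta$, the function $y_k(\theta,\cdot)$ is continuous on
$(0,\varsigma_*)$. Away from the single point $\varsigma(\theta)$ its derivative
is $-\psi_k(1+y_k)$, which is continuous on the whole interval. By the mean value
theorem, that is its derivative everywhere. The quotient rule now gives
$D_kP_j^L=a_k(P_j^L-\delta_{jk})$. Every integrand involved is continuous in $\p$
and bounded in absolute value by $1$ or by $\psi_k$. Dominated convergence
therefore gives continuity and permits differentiation under the integral.
\end{proof}

\subsection{The Markup Equations}

\begin{assumption}{N}
$\varsigma_*=\infty$, and $\lambda_k(\p)\ne0$ for all $k$ and all
$\p\in(0,\infty)^J$.
\end{assumption}

The second clause follows from the first if $Du_k<0$ below the reservation price.
It is in any case presupposed by both growth hypotheses of MS, which divide by
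$\lambda_k$.

Let $\Lam=\operatorname{diag}(\lambda_1,\dots,\lambda_J)$. Define a vector $\bb$
and a matrix $\Om=(\omega_{kj})$ by
\[
  b_k=\frac{P_k}{\abs{\lambda_k}},\qquad
  \omega_{kj}=
  \begin{cases}
    \abs{\lambda_k}^{-1}\int a_kP_j^L\,d\mu & \text{if } f(j)=f(k),\\
    0 & \text{otherwise.}
  \end{cases}
\]
The two markup functions and their residuals are
\begin{equation}\label{EQN:Markups}
\begin{aligned}
  \bz(\p)&=\Om(\p)(\p-\cc)+\bb(\p), &\qquad \F_\zeta(\p)&=\p-\cc-\bz(\p),\\
  \be(\p)&=(\I-\Om(\p))^{-1}\bb(\p), &\qquad \F_\eta(\p)&=\p-\cc-\be(\p).
\end{aligned}
\end{equation}

\begin{proposition}\label{PROP:Equiv}
Suppose Assumptions U, L and N hold. On $(0,\infty)^J$ the functions $\Om$ and
$\bb$ are continuous, with $\Om\ge\zero$, $\norm{\Om}<1$ and $\bb>\zero$.
Moreover,
\begin{equation}\label{EQN:Factor}
  \F_\pi=\Lam\F_\zeta,\qquad \F_\zeta=(\I-\Om)\F_\eta .
\end{equation}
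Hence $\F_\pi$, $\F_\zeta$ and $\F_\eta$ have the same zeros.
\end{proposition}

\begin{proof}
Continuity follows from Lemma~\ref{LEM:Deriv}. We have $P_k>0$ because
$\varsigma_*=\infty$, so $\bb>\zero$. The $k$th row sum of $\Om$ is the
$a_k$-weighted mean of $\sum_{j\in\mathcal{J}_{f(k)}}P_j^L$, a quantity that is
less than $1$ for every type. Thus $\norm{\Om}<1$, and $\I-\Om$ is invertible.
When $f(j)=f(k)$, Lemma~\ref{LEM:Deriv} reads
$D_kP_j=\lambda_k(\delta_{jk}-\omega_{kj})$. Therefore
\[
  \F_\pi=\Lam(\I-\Om)(\p-\cc)+\mathbf{P}
        =\Lam\big[(\I-\Om)(\p-\cc)-\bb\big].
\]
The bracket equals both $\F_\zeta$ and $(\I-\Om)\F_\eta$.
\end{proof}

The proof shows that $\Lam(\I-\Om)$ is the transposed intra-firm Jacobian of
$\mathbf{P}=(P_1,\dots,P_J)$. So $\be=-[\Lam(\I-\Om)]^{-1}\mathbf{P}$ is the
usual BLP markup.

\section{Coercivity and Existence of Simultaneously Stationary Prices}

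This section proves the main theorem and then treats zero costs. All limits in
$\p$ are taken within $(0,\infty)^J$.

\subsection{Growth Hypotheses}
The two hypotheses of MS are as follows.

\begin{assumption}{A}
There are $M<\infty$ and $\varepsilon\in(0,1)$ such that $\norm{\bb(\p)}\le M$
and $\norm{\Om(\p)}\le1-\varepsilon$ on $(0,\infty)^J$.
\end{assumption}

\begin{assumption}{B}
$\Om(\p)(\p-\cc)$ is bounded on $(0,\infty)^J$, and
$\limsup_{\norm{\p}\to\infty}\norm{\bb(\p)}/\norm{\p}<1$.
\end{assumption}

Each controls the two terms of $\bz$ separately. Only their sum matters.

\begin{assumption}{G}
$\limsup_{\norm{\p}\to\infty}\norm{\bz(\p)}/\norm{\p}<1$.
\end{assumption}

By the triangle inequality, A implies G and B implies G.

\subsection{The Main Theorem}

\begin{theorem}\label{THM:Main}
Suppose Assumptions U, L and N hold, together with A, B, or merely G.
\begin{itemize}
\item[(i)] For any $\cc\ge\zero$, both $\norm{\F_\zeta(\p)}$ and
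$\norm{\F_\eta(\p)}$ tend to infinity as $\norm{\p}\to\infty$.
\item[(ii)] If $\cc>\zero$, there are simultaneously stationary prices $\p>\cc$.
\item[(iii)] If $\cc>\zero$, the iteration $\p\leftarrow\cc+\bz(\p)$ is well
defined and bounded from any start $\p^{(0)}\ge\cc$. Under A, for any
$\cc\ge\zero$, every sequence of iterates in $(0,\infty)^J$ is bounded.
\end{itemize}
\end{theorem}

\begin{proof}
By G there are $\rho\in(0,1)$ and $r$ such that $\norm{\bz(\p)}\le\rho\norm{\p}$
whenever $\norm{\p}\ge r$. For these prices, and with $C=\rho\norm{\cc}$,
\begin{equation}\label{EQN:Key}
  \norm{\bz(\p)}\le\rho\norm{\p-\cc}+C .
\end{equation}
Since $\norm{\I-\Om}\le2$, Eqns.~\eqref{EQN:Factor} and \eqref{EQN:Key} give
\[
  2\norm{\F_\eta(\p)}\ge\norm{\F_\zeta(\p)}\ge(1-\rho)\norm{\p-\cc}-C ,
\]
which proves (i).

Now let $\cc>\zero$. The continuous function $\bz$ is bounded on the compact set
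$\{\p\ge\cc:\norm{\p}\le r\}$. After enlarging $C$, Eqn.~\eqref{EQN:Key}
therefore holds for all $\p\ge\cc$. For these prices we also have
$\bz(\p)\ge\bb(\p)>\zero$. Hence $\cc+\bz$ maps the cube $[\cc,\cc+R\one]$ into
itself whenever $R\ge C/(1-\rho)$. Brouwer's theorem gives a point
$\p=\cc+\bz(\p)>\cc$, and this point is simultaneously stationary by
Proposition~\ref{PROP:Equiv}. This proves (ii).

Any $\p^{(0)}\ge\cc$ lies in such a cube, and its iterates stay there. Under A,
Eqn.~\eqref{EQN:Key} holds on all of $(0,\infty)^J$ with $\rho=1-\varepsilon$ and
$C=M$. By induction,
$\norm{\p^{(n)}-\cc}\le\max\{\norm{\p^{(0)}-\cc},M/\varepsilon\}$. This proves
(iii).
\end{proof}

The strict inequality in G cannot be relaxed.

\begin{example}
Take one product with cost $c>0$, and one consumer type with $y(p)=1/p$. Then
$\omega=1/(1+p)$ and $b=p$, so $\zeta(p)/p\to1$. The residual
$F_\zeta(p)=-(1+c)p/(1+p)$ is bounded and has no positive zero.
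\end{example}

\subsection{Zero Unit Costs}
If some $c_k=0$, the cube above touches the boundary of the orthant, where $\bz$
has not been defined. The proof of MS Corollary 2.19 tacitly takes $\bz$ to be
continuous and positive on all of $\{\p\ge\cc\}$. Whenever $\bz$ has such an
extension, the proof of Theorem~\ref{THM:Main}(ii) applies unchanged. The stated
assumptions do not provide one, however, and existence can fail.

\begin{example}\label{EX:Zero}
Take two single-product firms with $\cc=\zero$. Let there be one consumer type,
with $\vartheta=0$ and $u_j(p)=-2\log p$ for $p>0$. Assumptions U, L and N hold,
as does MS Assumption 2.2. Here $\omega_{kk}=P_k$ and $b_k=p_k/2$. Since
$p_kP_k\le p_k/(1+p_k^2)\le1/2$, Assumption B holds as well.

At positive prices, $\p=\bz(\p)$ forces $P_1=P_2=1/2$. This is impossible,
because $P_1+P_2<1$. Nor is $p_k=0$ stationary, whatever values in
$[-\infty,\infty)$ are assigned to the utilities at zero: we have
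$\hat\pi_k/p_k\to1$ as $p_k\downarrow0$. So there are no simultaneously
stationary prices.
\end{example}

In this example a free product gives infinite consumer surplus. It is enough to
exclude that possibility. Write $y_k(\theta,q+)$ for the limit from the right at
$q$.

\begin{assumption}{S}
$\int\log\big(1+y_k(\theta,0+)\big)\,d\mu<\infty$ for each $k$ with $c_k=0$.
\end{assumption}

\begin{theorem}\label{THM:Zero}
Suppose Assumptions U, L and N hold, and let $\cc\ge\zero$.
\begin{itemize}
\item[(i)] Under G and S, there are simultaneously stationary prices $\p>\cc$.
\item[(ii)] A implies S. Thus, under A, such prices exist for every
$\cc\ge\zero$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\Psi_k(q)=\int\psi_k(\theta,q)\,d\mu$, so that
$\abs{\lambda_k(\p)}\le\Psi_k(p_k)$. We have $\psi_k=-D\log(1+y_k)$, and $y_k\to0$
as $q\to\infty$. Tonelli's theorem then gives
\begin{equation}\label{EQN:Surplus}
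  \int_0^\infty\Psi_k(q)\,dq=\int\log\big(1+y_k(\theta,0+)\big)\,d\mu .
\end{equation}

(i) We raise the lower corner of the cube to a point $\z>\zero$. If $c_k>0$, put
$z_k=c_k$. If $c_k=0$, put
\[
  \kappa_k=\int\frac{y_k(\theta,1)}{1+\sum_j y_j(\theta,c_j+)}\,d\mu .
\]
The denominator is finite almost everywhere by S, and $\varsigma_*=\infty$, so
$\kappa_k>0$. Each $y_j$ is non-increasing in price. Hence $P_k(\p)\ge\kappa_k$
at all positive $\p\ge\cc$ with $p_k\le1$. By Eqn.~\eqref{EQN:Surplus}, $\Psi_k$
is integrable on $(0,1)$, whereas $\kappa_k/q$ is not. We can therefore choose
$z_k\in(0,1)$ with $\Psi_k(z_k)<\kappa_k/z_k$. For every $k$ we now have
\begin{equation}\label{EQN:Floor}
  c_k+\zeta_k(\p)\ge c_k+b_k(\p)>z_k
  \qquad\text{whenever $\p\ge\z$ and $p_k=z_k$.}
\end{equation}
Indeed, if $c_k>0$ this says only that $b_k>0$. If $c_k=0$ it follows from
$b_k\ge\kappa_k/\Psi_k(z_k)$.

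By compactness, as before, Eqn.~\eqref{EQN:Key} holds for all $\p\ge\z$ once $C$
is enlarged. Take $R\ge\max\{1,C/(1-\rho)\}$. The entrywise maximum
$\max\{\z,\cc+\bz(\p)\}$ is then a continuous map of $[\z,\cc+R\one]$ into
itself, and so has a fixed point $\p$. Eqn.~\eqref{EQN:Floor} rules out $p_k=z_k$
for each $k$. Thus $\p>\z\ge\cc$ and $\p=\cc+\bz(\p)$.

(ii) The bound $\omega_{kk}\le1-\varepsilon$ says that
$\varepsilon\int a_k\,d\mu\le\int a_k(1-P_k^L)\,d\mu$. Fix $p_k=q$ and let all
other prices tend to infinity. Then $a_k\to\psi_k$ and
$P_k^L\to s_k=y_k/(1+y_k)$. By dominated convergence,
\[
  \varepsilon\Psi_k(q)\le\int\psi_k(1-s_k)\,d\mu=\int(-Ds_k)(\theta,q)\,d\mu .
\]
Since $0\le s_k\le1$, integration over $q$ gives
$\varepsilon\int_0^\infty\Psi_k\,dq\le1$. By Eqn.~\eqref{EQN:Surplus}, S holds.
\end{proof}

The truncation in part (i) is the standard device for deducing the theorem of
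\citet{Miranda} from Brouwer's.

\section{Finite Reservation Prices}\label{SEC:Finite}

This section is independent of the last, and does not use Assumptions L or N. Let
$\mu$ put positive mass on each of finitely many types $\theta_1,\dots,\theta_n$.
Suppose their reservation prices satisfy
$\varsigma_1\le\dots\le\varsigma_{n-1}<\varsigma_n=\varsigma_*<\infty$, and put
$\varsigma_0=0$. Eqn.~\eqref{EQN:Markups} defines $\zeta_k$ wherever
$\lambda_k\ne0$. For $p_k\ge\varsigma_*$, MS define $\zeta_k(\p)$ as the limit
obtained by letting the $k$th price rise to $\varsigma_*$. See \citet{M15} for
later computational work on finite reservation prices.

MS Proposition 5.3 concerns a fixed point with $p_k\ge\varsigma_*$. It shows, by
means of second derivatives of utility, that the owner's profit increases in the
$k$th price just below $\varsigma_*$. The proof below needs only first
derivatives and gives an explicit interval. It rests on a fact familiar from
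assortment planning \citep{TvR}: Logit profit is a weighted mean of one product's
margin and the profit earned without that product.

\begin{proposition}\label{PROP:Finite}
Suppose Assumption U holds in this finite model. Suppose also that
$p_k\ge\varsigma_*$, that the limit defining $\zeta_k(\p)$ exists, and that
$p_k=c_k+\zeta_k(\p)$. Then, with the other prices held fixed,
$D_k\hat\pi_{f(k)}>0$ whenever the $k$th price lies in
$(\varsigma_{n-1},\varsigma_n)$.
\end{proposition}

\begin{proof}
At a price $q$ in this interval, only type $\theta_n$ buys product $k$. Let
$s(q)>0$ be the probability that it does. Let $\pi_0$ be the firm's profit from
this type when product $k$ is absent. The profit from this type at price $q$ is
\[
  \pi(q)=\pi_0+s(q)(q-c_k-\pi_0),
\]
and Eqn.~\eqref{EQN:Markups} reduces to
$\zeta_k=\pi(q)+1/\abs{Du_k(\theta_n,q)}$.

As $q\uparrow\varsigma_*$ we have $\pi(q)\to\pi_0$, so $1/\abs{Du_k}$ has a
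limit. That limit is zero, because $u_k$ cannot reach $-\infty$ at a finite price
with a bounded derivative. Hence $\pi_0=p_k-c_k>q-c_k$. Since $Ds\le0$,
\[
  D\pi=s+(Ds)(q-c_k-\pi_0)\ge s>0 .
\]
The profit from the other types does not depend on $q$ in this interval.
\end{proof}

MS describe this conclusion by saying that it is profit-optimal to exclude
product $k$. That description is correct only in the local sense just proved.

\begin{example}
Consider a monopolist with $\cc=(1,5)$ and two equally likely types. Write
$x_+=\max\{x,0\}$. The first type has $y_j=(7-p_j)_+^2$ for both products. The
second has $y_1=\frac32(10-p_1)_+^2$ and $y_2=\frac1{32}(10-p_2)_+^2$. Then
$\bz(8,11)=(7,6)$, so $(8,11)$ is a fixed point that excludes product 2. It earns
a profit of $3$, while the prices $(8,6)$ earn $37/12$.
\end{example}

\section{Other Proofs}\label{SEC:Other}

Under Assumption A, MS also finish with Brouwer's theorem, but they apply it to
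$\cc+\be$. They must first show that $(\I-\Om)^{-1}$ preserves positivity, which
they do with a power series, and then bound $\be$ (MS Lemmas 2.6, 2.10 and 2.11).
Coercivity of $\F_\zeta$ is deduced afterwards from that of $\F_\eta$. Working
with $\bz$ removes these steps. Its positivity and its growth can be read off its
definition, and coercivity passes from $\F_\zeta$ to $\F_\eta$ with no further
hypothesis.

Under Assumption B, MS show that $\F_\zeta$ points outward on each face of a box
(MS Lemma 2.17) and then invoke the Poincar\'e-Hopf Theorem. Coercivity has a
separate proof (MS Lemma 3.6). Both lemmas use a bound on $b_k/p_k$ whenever
$p_k\to\infty$, which Assumption B supplies directly only when $p_k$ is a largest
price. The second also cites MS Lemma 2.15, according to which boundedness of
$\Om(\p)(\p-\cc)$ implies $\sup\norm{\Om}<1$. Example~\ref{EX:Zero} contradicts
that implication, since $\omega_{kk}\to1$ there as $p_k\downarrow0$. Our argument
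meets neither difficulty. It uses a cube with equal sides, so only the largest
markup has to be controlled, and Eqn.~\eqref{EQN:Key} controls it.

\end{document}
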